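# The Complexity of Temperature Annealing for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-precision solvers for optimal transport (OT) lower the entropic temperature in stages, extrapolate the dual variables, and correct the result with Newton steps. In experiments, a few stages per halving of the temperature are enough. We determine how many are needed in the worst case to stay near the entropic path. For two marginals with $n$ atoms and a small marginal tolerance $\delta$, the answer is $n\log(1/\delta)$, up to a factor $\log(n\log(1/\delta))$. The upper bound gives an annealed Newton method with a global rate that is polylogarithmic in the accuracy and involves no spectral gap. The lower bound shows that entropic path following is not strongly polynomial, even for the transportation problem. For three marginals it is not polynomial at all: $2^{\Omega(n)}$ steps are necessary on instances with $O(n)$-bit data. The lower bounds come from one construction, in which the marginal constraints fold the path into a sawtooth.

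## 1 Introduction

Entropic regularization turns OT into a smooth problem that suits parallel hardware (Cuturi, 2013). Accurate solutions require low temperatures, which practical solvers reach by annealing. Kemertas, Farahmand and Jepson (2025) combine annealing with linear extrapolation and truncated Newton corrections, and reach nine digits of accuracy with few stages. Their convergence theory is local and depends on a spectral gap. They ask for a global rate.

Such a solver resembles an interior point method, with the entropic path in place of the central path. The central path of any linear program can be followed in polynomially many Newton steps. The entropic path has been studied as the exponential penalty trajectory since the 1990s, but to our knowledge it was not known whether it has the same property. We show that the answer depends on the number of marginals.

We prove four results. **(i)** For three marginals, following the entropic path takes exponentially many steps, so exponential penalty path following is not a polynomial-time method for linear programming. **(ii)** For two marginals, it can take $\widetilde\Omega(n\log(1/\delta))$ stages to halve the temperature once, and this number can be exponential in $n$. **(iii)** A matching schedule exists for every two-marginal instance. **(iv)** With a slower schedule, one truncated Newton step per stage suffices, which gives $O(n^2\log^2(n/\varepsilon))$ Newton steps for accuracy $\varepsilon$.

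## 2 Background and Related Work

**Notation and Definitions.** There are $K\in\{2,3\}$ target marginals, each a probability vector with at most $n$ atoms, and $\pi$ is their concatenation. Atoms of the first two marginals are *rows* and *columns*. A *cell* consists of one atom from each marginal. For an array $P$ indexed by cells, $|P|$ is its total mass and $\mathcal MP$ is the concatenation of its marginals. Potentials are written $z=(u,v)$ or $z=(u,v,w)$, so that $(\mathcal M^\top z)_{ij}=u_i+v_j$ when $K=2$. Distances between potentials are measured in $\|\cdot\|_\infty$. We write $\circ$ for the entrywise product, $\operatorname{osc}(u)=\max u-\min u$, and $x=y\pm e$ for $|x-y|\le e$.

### 2.1 Entropic Regularization and Its Path

Given costs $C$ with entries in $[0,1]$ and an inverse temperature $\gamma>0$, define

$$P(z;\gamma)=\exp(\mathcal M^\top z-\gamma C),\qquad g(z;\gamma)=|P(z;\gamma)|-1-\langle z,\pi\rangle. \tag{1}$$

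Then $\nabla g=\mathcal MP-\pi$ and $\nabla^2g=\mathcal M\operatorname{diag}(P)\mathcal M^\top$. The minimizers of $g$, as $\gamma$ varies, form the *entropic path*. We call $z$ a *$\delta$-solution* at $\gamma$ if $\|\nabla g(z;\gamma)\|_1\le\delta$.

**Related Work.** Cominetti and San Martín (1994) and Weed (2018) describe the path as $\gamma\to\infty$. Cominetti and Dussault (1994) prove asymptotic superlinear convergence of an extrapolation scheme, and Nenna and Pass (2025) integrate the multi-marginal path as an ODE. For general measures the path need not converge (Gwozdz, 2026).

The closest upper bound is due to Schmitzer (2019). If all masses are multiples of $1/M$, he shows that lowering the temperature changes the potentials by $O(n\log(nM))$ times the old temperature. Box-constrained Newton methods converge in a number of steps proportional to the distance to the solution (Allen-Zhu et al., 2017; Cohen et al., 2017). Our upper bound builds on both ideas and removes the assumption on the masses. He (2026) gives lower bounds for box-constrained methods started from the unscaled matrix. These do not involve annealing, whose purpose is to avoid a distant start.

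The closest lower bounds concern other paths. Allamigeon et al. (2018, 2022) show that central paths of self-concordant barriers can need exponentially many segments, on instances with exponentially many bits. Entropy is not such a barrier, and our three-marginal instances have polynomial size. Mairal and Yu (2012) prove an exponential bound for the Lasso path.

Repeated folding is the mechanism behind the cube of Klee and Minty (1972), the networks of Zadeh (1973) and the sawtooth of Telgarsky (2016). That three marginals can encode doubling is familiar from De Loera and Onn (2006). The new step here is to make the entropy generate a large offset and then use the temperature to drive the folding.

### 2.2 Temperature Annealing with Secant Warm Starts

Algorithm 1 abstracts the MDOT framework of Kemertas, Jepson and Farahmand (2025).

> **Algorithm 1: Anneal.** Start from $0\le\gamma^{(0)}<\gamma^{(1)}$ and $z^{(0)},z^{(1)}$. In stage $t=1,2,\dots$:
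> 1. Choose $\gamma^{(t+1)}>\gamma^{(t)}$ and put $\theta_t=\dfrac{\gamma^{(t+1)}-\gamma^{(t)}}{\gamma^{(t)}-\gamma^{(t-1)}}$.
> 2. Form the warm start $\hat z=z^{(t)}+\theta_t\,(z^{(t)}-z^{(t-1)})$.
> 3. Run an inner solver at $\gamma^{(t+1)}$ from $\hat z$, and call its output $z^{(t+1)}$.

The *cost* of a run is the number of stages plus the number of inner steps. The schedule may depend arbitrarily on the instance. We require only that $\theta_t\le\Theta$ for a parameter $\Theta\ge1$. Without such a bound, two nearly coincident iterates could point the secant anywhere while staying within tolerance.

### 2.3 Inner Solvers

We consider three classes of inner solver.

- **(S1) Bounded steps.** Every step moves $z$ by at most $R$, in an arbitrary direction. This includes trust-region and box-constrained Newton methods.
- **(S2) Damped truncated Newton.** Every step is $z\gets z+\alpha d$, where $0<\alpha\le1$ and $\|\nabla^2g\,d+\nabla g\|_1\le\|\nabla g\|_1$.
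- **(S3) Sinkhorn first.** Until it holds a $\delta$-solution, the solver performs Sinkhorn sweeps. A sweep updates $v$, then $w$ if $K=3$, then $u$, and counts as one step. It may target any probability vectors with entries at least $\delta$. Afterwards the solver is unrestricted.

## 3 Counting the Turns of the Entropic Path

Sections 3.1 and 3.2 build instances whose potentials trace a sawtooth. Section 3.3 derives the lower bounds, and Section 3.4 gives the upper bound for two marginals. All proofs are in the appendix.

An instance is specified by a nonnegative reference array $Q$, and its marginals are those of $Q/|Q|$. Cells in the support of $Q$ are *allowed* and have cost $0$ unless stated otherwise. All other cells have cost $1$.

### 3.1 Entropic Batteries

We first create two rows $a_0,b_0$ whose potentials differ by a large number $A$ that does not depend on the temperature. We call this part of the instance a *battery*.

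**The chain ($K=2$).** Given integers $L,h\ge1$, take rows $p_0,\dots,p_L$ and columns $W_1,\dots,W_L$, with

$$Q(p_{i-1},W_i)=1,\qquad Q(p_i,W_i)=2^h.$$

The marginals determine the mass on each edge of a path, so each link adds $h\log2$ to the row potential. Put $a_0=p_L$, $b_0=p_0$ and $A=Lh\log2$.

**The doubler ($K=3$).** Given $L\ge2$, take rows $a_0,\rho_1,\dots,\rho_L$, columns $S_i,T_i$ for $1\le i\le L$, and third-marginal atoms $\omega_0,\dots,\omega_L$. Block $i$ consists of the four cells

$$(\rho_i,S_i,\omega_{i-1}),\quad(a_0,T_i,\omega_{i-1}),\quad(\rho_i,T_i,\omega_i),\quad(a_0,S_i,\omega_0).$$

Each has mass $1$, except that $Q(\rho_1,T_1,\omega_1)=2$. Block $1$ sets $w_{\omega_1}-w_{\omega_0}$ to $\log2$, and each later block doubles this difference. Put $b_0=\rho_L$ and $A=2^{L-2}\log2$.

### 3.2 Folding the Path with Comparators

Fix a battery with $A\ge100$, and put

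$$k=\lceil2\log_2A\rceil,\qquad m_j=10^{-3(j+1)}\,2^{-k}\quad(0\le j\le k+1).$$

For $j=1,\dots,k$, *level $j$* adds rows $a_j,b_j$, columns $X_j,U_j,V_j$, and the following cells.

| Cells | Mass in $Q$ | Cost |
|---|---|---|
| $(a_{j-1},X_j),\ (b_{j-1},X_j),\ (a_j,X_j)$ | $m_j$ | $0$ |
| $(a_{j-1},U_j),\ (b_{j-1},V_j)$ | $2m_j$ | $0$ |
| $(b_j,U_j),\ (b_j,V_j)$ | $m_j$ | $2^{-j}/\gamma_{\rm lo}$ |

Finally, each of the rows $a_0,b_0,\dots,a_k,b_k$ receives a private *leaf* column, joined to it by one cell of mass $m_{k+1}/(k+1)$. When $K=3$, all level and leaf cells have third index $\omega_0$. The remaining parameters are

$$0<\delta\le\delta_0:=\frac{m_{k+1}}{2(k+1)|Q|},\qquad\gamma_{\rm lo}=\lceil\delta^{-6}\rceil,\qquad\gamma_{\rm hi}=A^2\gamma_{\rm lo}. \tag{2}$$

Note that $\log(1/\delta_0)=\log|Q|+O(\log A)$ and $\gamma_{\rm hi}\le\delta^{-7}$. Every target mass is at least $2\delta$. Each marginal has at most $A^2\le10^{-3}/\delta$ atoms, and in the analysis of this instance $n$ denotes the largest of these counts.

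Each level is too light to disturb the previous one. It reads the two previous row potentials and outputs their maximum and their shifted minimum. Write $y_j=u_{a_j}-u_{b_j}$.

**Lemma 3.1 (Comparators).** *Let $z$ be a $\delta$-solution at $\gamma=\tau\gamma_{\rm lo}$, where $\tau\ge1$. Then $y_0=A\pm1$, and for $1\le j\le k$,*

$$u_{a_j}=\max(u_{a_{j-1}},u_{b_{j-1}})\pm2,\qquad u_{b_j}=\min(u_{a_{j-1}},u_{b_{j-1}})+2^{-j}\tau\pm2. \tag{3}$$

*Moreover, $\log P(a_j,X_j)=\log(m_j/|Q|)\pm1$ and $\operatorname{osc}(u)+\operatorname{osc}(w)\le4A+\tau$, where $w$ is omitted if $K=2$.*

Define $Y_0(s)=s$ and $Y_j(s)=|Y_{j-1}(s)|-2^{-j}$. For $j\ge1$ and $s\in[0,1]$, this is a sawtooth that alternates between its extreme values $\pm2^{-j}$ at the multiples of $2^{1-j}$. Subtracting the two relations in (3) and iterating gives

$$y_j=|y_{j-1}|-2^{-j}\tau\pm4,\qquad y_j=\tau\,Y_j(A/\tau)\pm(4j+1). \tag{4}$$

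The oscillation is also visible in the plan, since $e^{y_j}=P(a_j,X_{j+1})/P(b_j,X_{j+1})$ for $j<k$.

### 3.3 Lower Bounds for Path Following

Our first bound makes no assumption on how the trajectory is computed. In particular, it covers tangent and higher-order predictors whose arcs remain near the path.

**Theorem 3.2 (Curves near the path).** *Let $\gamma\mapsto z(\gamma)$, defined on $[\gamma_{\rm hi}/2,\gamma_{\rm hi}]$, consist of $N$ polynomial pieces of degree at most $d\ge1$. Suppose that every $z(\gamma)$ is within distance $R$ of a $\delta$-solution at $\gamma$. Then*

$$N=\Omega\!\left(\frac{A}{d\,(R+\log A)}\right).$$

Algorithm 1 need not stay near the path between stages, and one might hope that a good schedule could jump over the teeth. The next lemma shows that every long jump lands far from the solution.

**Lemma 3.3 (Overshoot).** *Let $z^{(t-1)}$ and $z^{(t)}$ be $\delta$-solutions at inverse temperatures in $[A\gamma_{\rm lo},\gamma_{\rm hi}]$, and let $\theta_t\le\Theta$. Put $q=\gamma^{(t+1)}/\gamma^{(t)}$ and $D=A(q-1)/(4k)$. If $D\ge25\Theta$, then there are $j<k$ and $x\in\{a_j,b_j\}$ such that the linear function $\psi(z)=u_x-u_{a_{j+1}}$ satisfies*

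$$\psi(\hat z)\ge D+8\Theta.$$

*Every $\delta$-solution at $\gamma^{(t+1)}$ has $\psi\le2$, so $\hat z$ is at distance at least $D/2$ from all of them.*

**Theorem 3.4 (Cost of annealing).** *Consider a run of Algorithm 1 with $\gamma^{(1)}\le\gamma_{\rm lo}$ that reaches or passes $\gamma_{\rm hi}$. Suppose that $\theta_t\le\Theta\le\sqrt A/3$ throughout, and that $z^{(t)}$ is a $\delta$-solution whenever $\gamma^{(t)}\ge\gamma_{\rm lo}$. With an inner solver of class (S1), the stages that overlap $[\gamma_{\rm hi}/2,\gamma_{\rm hi}]$ cost*

$$\Omega\!\left(\frac{A}{(R+\Theta)\log A}\right).$$

*For classes (S2) and (S3), the same bound holds with $R=\log(1/\delta)$.*

Choosing the battery now gives our two main lower bounds.

**Corollary 3.5 (Three marginals).** *There is $c>0$ such that, for all large $n$, there is a three-marginal instance with at most $n$ atoms per marginal, $O(n)$-bit rational data, $\delta\ge2^{-O(n)}$ and $\gamma_{\rm hi}\le2^{O(n)}$, with the following property. Whenever $R,\Theta,d\le2^{cn}$, every curve in Theorem 3.2 has at least $2^{cn}$ pieces and every run in Theorem 3.4 costs at least $2^{cn}$.*

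**Corollary 3.6 (Two marginals).** *There is a constant $c_1$ with the following property. Suppose $n\ge2$ and $\ell=\log(1/\delta)$ satisfies $c_1\log n\le\ell\le2^{n/c_1}$. Then there is a two-marginal instance with at most $n$ atoms per marginal for which $A$ is of order $n\ell$. For constant $R,\Theta,d$, the number of pieces and the cost with (S1) are*

$$\Omega\!\left(\frac{n\ell}{\log(n\ell)}\right).$$

*The cost with (S2) or (S3) is $\Omega(n/\log(n\ell))$.*

Taking $\ell=2^{n/c_1}$ shows that the entropic path of an $n\times n$ transportation problem can need $2^{\Omega(n)}$ segments. Following it is therefore not strongly polynomial.

### 3.4 A Matching Schedule for Two Marginals

Let $K=2$, with arbitrary costs and marginals. Fix $0<\delta\le1/2$ and a final inverse temperature $\gamma_{\rm f}\ge1$. Put

$$\lambda=\frac{\delta^2}{36n^3},\qquad\Lambda=\log\frac{n^2\gamma_{\rm f}}{\lambda},\qquad f(z;\gamma)=g(z;\gamma)+\frac{\lambda}{2\gamma}\|z\|_2^2.$$

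Let $z^*(\gamma)$ be the minimizer of $f$. The quadratic term makes the Hessian invertible, much as discounting does for Kemertas, Farahmand and Jepson (2025). Its scaling by $1/\gamma$ is what keeps the minimizer close to a ray.

**Lemma 3.7 (Stability without a spectral gap).** *For inverse temperatures in $(0,\gamma_{\rm f}]$, the following hold.*

1. *For $q\ge1$, $\ \|z^*(q\gamma)-qz^*(\gamma)\|_\infty\le3n\Lambda(q-1)$.*
2. *If $\|z-z^*\|_\infty\le1/2$ and $\|\nabla^2f(z)\,d+\nabla f(z)\|_\infty\le\xi\lambda/\gamma$, then $\|z+d-z^*\|_\infty\le8n\|z-z^*\|_\infty^2+\xi$.*
3. *If $\gamma\ge1$, every $z$ within distance $\delta/40$ of $z^*(\gamma)$ is a $\delta$-solution.*

The radius of quadratic convergence is thus of order at least $1/n$ at every temperature. This leads to Algorithm 2, in which $\xi=\min\{1/(4000n),\delta/100\}$.

> **Algorithm 2: AnnealedNewton.** Run Algorithm 1 with $\gamma^{(t)}=\gamma_{\rm f}\,q^{t-T}$ and $z^{(0)}=z^{(1)}=0$, where $T$ is the least integer with $\gamma^{(1)}\le\lambda/(4000n^2)$. Use one of two variants.
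>
> **(a)** Take $q=1+1/(24n\Lambda)$. In each stage, let $\hat G=\nabla^2f(\hat z)$. Repeat $O(\Lambda)$ times: replace $z$ by the minimizer of $\langle\nabla f(z),z'-z\rangle+\frac e2\|z'-z\|_{\hat G}^2$ over $\|z'-\hat z\|_\infty\le1/2$.
>
> **(b)** Take $q=1+1/(2400n^2\Lambda)$. In each stage, take one full truncated Newton step as in Lemma 3.7(2). At $\gamma_{\rm f}$, take $O(\log\Lambda)$ further steps.

**Theorem 3.8 (Global convergence of Algorithm 2).** *Both variants return a $\delta$-solution at $\gamma_{\rm f}$ after $O(\Lambda)$ halvings of the temperature. Variant (a) uses $O(n\Lambda)$ stages per halving. Its warm starts are within distance $1/2$ of $z^*$, and its iterates at $\gamma\ge1$ are $\delta$-solutions. Variant (b) uses $O(n^2\Lambda^2)$ Newton steps in total. In particular, followed by rounding, it finds an $\varepsilon$-optimal transport plan with $O(n^2\log^2(n/\varepsilon))$ Newton steps.*

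In the setting of Corollary 3.6 with $\gamma_{\rm f}=\gamma_{\rm hi}$, we have $\Lambda=O(\ell)$. By Lemma 3.3, any schedule with constant $\Theta$ that keeps its warm starts within constant distance of the $\delta$-solutions needs $\Omega(n\ell/\log(n\ell))$ stages in the last halving. The stage count of variant (a) is therefore optimal up to a factor $\log(n\ell)$. Its count of inner steps is larger by a further factor $O(\ell)$.

## 4 Consequences for Existing Solvers

**MDOT–TruncatedNewton.** The solver of Kemertas, Farahmand and Jepson (2025) satisfies the hypotheses of Theorem 3.4.

- Started with a ratio $q\le2$, its adaptive rule keeps $q\le2$ and at most squares $q$. Hence $\theta_t\le q(q+1)\le6$.
- Its tolerance is $\varepsilon_{\rm d}\le(\log n)/\gamma$. Its smoothing changes the marginals by at most $\varepsilon_{\rm d}$ and leaves each mass at least half its original value.
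- Each stage begins with a column update and runs Sinkhorn until the $\chi^2$ error is at most $\varepsilon_{\rm d}^{2/5}$, unless the tolerance is already met. The $L_1$ error is then at most $\varepsilon_{\rm d}^{1/5}+\varepsilon_{\rm d}$, which is below $\delta$ for $\gamma\ge\gamma_{\rm lo}$.

So it belongs to class (S3). Even if every Newton system is solved at unit cost, it needs $\Omega(n/\log n)$ steps on instances with $\gamma_{\rm f}=\operatorname{poly}(n)$. Its direct extension to three marginals needs $2^{\Omega(n)}$ steps. No other schedule with constant $\Theta$ changes either conclusion.

**Interior point methods.** Table 1 compares the number of segments needed to follow the two kinds of path. The entropic path is the harder one in each setting.

| Setting | Entropic path | Barrier path |
|---|---|---|
| $K=2$, one halving, $\delta$ as in Cor. 3.6 | $\widetilde\Theta(n\log(1/\delta))$ | $\widetilde O(\sqrt n)$ (Lee and Sidford, 2014) |
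| $K=2$, bound in terms of $n$ alone | $2^{\Omega(n)}$ | $\operatorname{poly}(n)$ (Vavasis and Ye, 1996) |
| $K=3$, $O(n)$-bit data | $2^{\Omega(n)}$ | $\operatorname{poly}(n)$ |

*Table 1: Worst-case numbers of segments. The middle column is proved in this paper.*

## 5 Conclusion

We determined, up to a logarithmic factor, how slowly a two-marginal problem must be cooled to keep the warm starts near the entropic path. We also showed that a third marginal makes the required number of steps exponential. Any general guarantee of a few stages per halving must therefore use properties of the data.

These are results about annealing. The hard instances are easy for other algorithms, and Algorithm 2 does not improve the best running times known for OT.

Two questions remain open. First, our lower bounds do not cover a solver that leaves the path, renormalizes, and then takes Newton steps of unbounded length with a line search before the marginal error is small. Second, for plain Newton steps the dependence on $n$ is only known to lie between roughly $n$ and $n^2$.

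## A Appendix

### A.1 Proofs of Theoretical Results

#### A.1.1 The Cost of an Approximate Solution

The following is a version of the standard estimate of Altschuler et al. (2017).

**Lemma A.1.** *Let $P$ be the plan of a $\delta$-solution at $\gamma$, with $\delta\le1$. For every feasible plan $P^0$,*

$$\langle C,P\rangle\le\langle C,P^0\rangle+2\delta+\frac{2K\log n}{\gamma}.$$

*Proof.* For each marginal in turn, scale down the slices of $P^0$ that are heavier than the corresponding slices of $P$. This removes mass at most $\delta$. The remaining deficits are nonnegative and have the same total in each marginal, which is at most $2\delta$. Adding their normalized product gives an array $P'$ with $\mathcal MP'=\mathcal MP$ and $\langle C,P'\rangle\le\langle C,P^0\rangle+2\delta$.

By (1), $\langle\log P+\gamma C,P'-P\rangle=0$. Since $|P'|=|P|$, Gibbs' inequality gives

$$\gamma\langle C,P-P'\rangle=\langle P',\log P\rangle-\langle P,\log P\rangle\le\langle P',\log P'\rangle-\langle P,\log P\rangle\le|P|\log n^K.$$

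Finally, $|P|\le2$. ∎

#### A.1.2 Proof of Lemma 3.1

Put $\bar P=|Q|\,P$ and $\bar\delta=|Q|\delta$. Then $\|\mathcal M\bar P-\mathcal MQ\|_1\le\bar\delta\le m_{k+1}/2$.

Allowed cells cost at most $1/\gamma_{\rm lo}$. Apply Lemma A.1 with $P^0=Q/|Q|$, using $\gamma\ge\delta^{-6}$ and $n\le1/\delta$. It shows that the cells of cost $1$ carry mass at most $3\bar\delta$ in $\bar P$.

For $0\le j\le k$, call a column *later than $j$* if it is a leaf or belongs to a level above $j$. Level $i$ has mass $9m_i$ in $Q$, and the leaves have total mass $2m_{k+1}$. So the columns later than $j$ have total mass at most $m_j/100$ in $Q$, and at most $m_j/100+\bar\delta$ in $\bar P$.

**The levels.** Abbreviate $a=a_{j-1}$, $b=b_{j-1}$, $m=m_j$, and drop the index $j$ from the columns. Consider one of the five atoms introduced at level $j$. Each of its cells belongs to level $j$, lies in a later column, or has cost $1$. Hence its level-$j$ cells have the same total in $\bar P$ and in $Q$, up to $m/100+5\bar\delta\le m/50$. Therefore

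$$\bar P(a_j,X)=m\pm0.02m,\qquad\bar P(a,X)+\bar P(b,X)=2m\pm0.04m,$$

$$\bar P(b_j,U)+\bar P(b_j,V)=2m\pm0.02m,\qquad\bar P(a,U),\ \bar P(b,V)\in[0.96m,\,3.02m].$$

The first estimate gives the claim about $\log P(a_j,X_j)$. Any two of these five quantities are within a factor $3.5$ of each other. By (1),

$$\frac{\bar P(a_j,X)}{\bar P(a,X)+\bar P(b,X)}=\frac{e^{u_{a_j}}}{e^{u_a}+e^{u_b}},$$

$$\bar P(b_j,U)+\bar P(b_j,V)=e^{u_{b_j}-2^{-j}\tau}\left(\bar P(a,U)e^{-u_a}+\bar P(b,V)e^{-u_b}\right).$$

Taking logarithms and using $\log3.5+\log2<2$ proves (3).

**The battery.** For each battery atom, compare the total of its battery cells in $\bar P$ and in $Q$. The absolute discrepancies sum to at most

$$\bar\delta+K\left(\frac{m_0}{100}+4\bar\delta\right)+K\frac{m_0}{100}\le m_0\le10^{-3}A^{-2}.$$

*The chain.* Cutting the path at a cell and summing the discrepancies on one side with alternating signs shows that $\bar P=Q\pm m_0$ on that cell. So $u_{p_i}-u_{p_{i-1}}=h\log2\pm4m_0$. Since $4Lm_0\le1$, we get $y_0=A\pm1$, and the battery rows have oscillation at most $A+1$.

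*The doubler.* Let $x_i$ be the value of $\bar P-Q$ at $(\rho_i,T_i,\omega_i)$. The constraints at $\rho_i$ and $T_i$ show that the two cells of block $i$ listed with $\omega_{i-1}$ deviate by $-x_i\pm m_0$. The constraint at $S_i$ then shows that the fourth cell deviates by $x_i\pm2m_0$. The constraints at $\omega_1,\dots,\omega_L$ give

$$|x_L|\le m_0,\qquad|x_i|\le2|x_{i+1}|+3m_0\quad(i<L).$$

Hence $|x_i|+3m_0\le2^{L+1}m_0$, and $\log\bar P=\log Q\pm2^{L+2}m_0$ on every battery cell.

Put $\tilde w_i=w_{\omega_i}-w_{\omega_0}$. In the alternating sum of the four logarithms of block $i$, the row and column potentials cancel. This leaves

$$\tilde w_i-2\tilde w_{i-1}=\mathbb 1[i=1]\log2\pm2^{L+4}m_0.$$

Thus $\tilde w_i=2^{i-1}\log2\pm2^{L+4+i}m_0$ for $i\ge1$. Comparing the two cells of column $S_i$ gives

$$u_{a_0}-u_{\rho_i}=\tilde w_{i-1}\pm2^{L+3}m_0.$$

Now $2^{2L+4}m_0\le2^{2L+4}\cdot10^{-3}A^{-2}<1$. So $y_0=A\pm1$, the battery rows have oscillation at most $A+2$, and $\operatorname{osc}(w)\le2A+2$.

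**Oscillation.** By (3), the levels enlarge the range of $u$ by at most $\tau+4k$. Since $4k+4\le A$ for $A\ge100$, the total oscillation is at most $4A+\tau$. ∎

#### A.1.3 Proof of Theorem 3.2

On the given interval, $\tau\in[A^2/2,A^2]$, and $s=A/\tau$ ranges over $[1/A,2/A]$. Put $E=2R+4k+1$. By (4), the curve satisfies $y_j=\tau Y_j(s)\pm E$ for all $j\le k$.

Let $j$ be the largest integer with $2^{-j}A^2/2>E$. If $j<1$, the claimed bound is trivial. Otherwise $1\le j<k$ and $2^j\ge A^2/(4E)$.

Whenever $s$ is a multiple of $2^{1-j}$, the value $y_j$ has the sign of $Y_j(s)$, and these signs alternate. So $y_j$ changes sign at least

$$\frac{2^{j-1}}{A}-2\ \ge\ \frac{A}{8E}-2$$

times. On each piece, $y_j$ is a polynomial of degree at most $d$. Each piece, together with its junction to the next, therefore accounts for at most $d+1$ sign changes. ∎

#### A.1.4 Proof of Lemma 3.3

Use the superscripts $-$ and $0$ for the iterates $z^{(t-1)}$ and $z^{(t)}$, and write $\theta=\theta_t$. Then $A\le\tau^-<\tau^0\le A^2$. Define the separation

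$$\Delta_j=\left|\frac{y_j^-}{\tau^-}-\frac{y_j^0}{\tau^0}\right|.$$

Lemma 3.1, equation (4) and the inequality $2^{-k}\le1/\tau^-$ give

$$\Delta_0\ge\frac{A(1-\tau^-/\tau^0)-2}{\tau^-},\qquad\Delta_k\le\frac{8k+4}{\tau^-}.$$

Taking absolute values preserves the distance between two numbers of the same sign. For opposite signs, it reduces the distance by twice the smaller modulus. Let $J$ be the set of $j<k$ with $y_j^-y_j^0<0$. By (4),

$$\Delta_{j+1}\ge\Delta_j-\frac{2|y_j^-|\,\mathbb 1[j\in J]+8}{\tau^-}.$$

Summing over $j$ yields

$$2\sum_{j\in J}|y_j^-|\ge A\left(1-\frac{\tau^-}{\tau^0}\right)-22k.$$

The definition of $\theta$ gives $\theta(1-\tau^-/\tau^0)=q-1$. So the right side equals $2k(2D/\theta-11)$, which is positive. Hence some $j\in J$ has $|y_j^-|\ge2D/\theta-11$.

Let $x\in\{a_j,b_j\}$ be the row with the larger potential in $z^{(t)}$. It has the smaller potential in $z^{(t-1)}$. By (3), $\psi(z^{(t)})\ge-2$ and $\psi(z^{(t-1)})\le2-|y_j^-|$. Therefore

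$$\psi(\hat z)=(1+\theta)\psi(z^{(t)})-\theta\psi(z^{(t-1)})\ge2D-15\theta-2\ge D+8\Theta.$$

The bound $\psi\le2$ for $\delta$-solutions is also part of (3). A move of length $R$ changes $\psi$ by at most $2R$, which gives the distance bound. ∎

#### A.1.5 Proof of Theorem 3.4

Call stage $t$ *counted* if $\gamma^{(t+1)}>\gamma_{\rm hi}/2$ and $\gamma^{(t)}<\gamma_{\rm hi}$. Every stage multiplies $\gamma$ by at most $1+\Theta$, and $(1+\Theta)^2\le A/2$. So a counted stage has $t\ge2$ and $\gamma^{(t-1)}\ge A\gamma_{\rm lo}$, as Lemma 3.3 requires.

Define $q$ and $D$ for each counted stage as in that lemma. The ratios $q$ have product at least $2$, and $q-1\ge\log q$. Hence

$$\sum_{\text{counted stages}}D\ \ge\ \frac{A\log2}{4k}.$$

It suffices to show that each counted stage costs $\Omega(D/(R+\Theta))$. Every stage costs at least $1$, so we may assume $D\ge25\Theta$. Take $j$, $x$ and $\psi$ from Lemma 3.3.

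**Class (S1).** The solver must travel distance $D/2$, which takes at least $D/(2R)$ steps.

**Class (S2).** The quantity $\log P(a_{j+1},X_{j+1})$ is linear in $z$ and does not depend on $\gamma$. At both earlier iterates it equals $\log(m_{j+1}/|Q|)\pm1$. At $\hat z$ it is therefore at least $\log\delta-3\Theta$. Adding $\psi(\hat z)$ gives

$$\log|P(\hat z)|\ge\log P(\hat z)(x,X_{j+1})\ge D+5-\log(1/\delta).$$

We claim that while $|P|\ge1$, a step lowers $\log|P|$ by at most $7$. Sum the row coordinates of the residual $\nabla^2g\,d+\nabla g$. The result is $\langle P,\mathcal M^\top d\rangle+|P|-1$, and its modulus is at most $\|\nabla g\|_1\le K(|P|+1)$. Hence $\langle P,\mathcal M^\top d\rangle\ge-7|P|$. By Jensen's inequality, the new total mass is

$$\langle P,\exp(\alpha\mathcal M^\top d)\rangle\ge|P|\exp\left(\frac{\alpha\langle P,\mathcal M^\top d\rangle}{|P|}\right)\ge e^{-7}|P|.$$

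A $\delta$-solution has $|P|\le2$, so at least $(D-\log(1/\delta))/7$ steps are needed. Together with the unit cost of the stage, this is $\Omega(D/\log(1/\delta))$.

**Class (S3).** Let $i$ be either of the two rows that appear in $\psi$. We show that each sweep changes $u_i$ by at most $2\log(n/\delta)\le4\log(1/\delta)$. The argument for (S1) then applies.

After any Sinkhorn update the total mass is $1$. Each subsequent update therefore multiplies every cell by at least $\delta$. In particular, a row update lowers $u_i$ by at most $\log(1/\delta)$. To bound the increase of $u_i$, it suffices to show that row $i$ has mass at least $\delta^2/n^2$ times its target just before each row update.

In every sweep after the first, row $i$ starts with its target mass and undergoes at most two updates, so this holds. For the first sweep, Lemma 3.1 gives

$$\operatorname{osc}(\hat u)+\operatorname{osc}(\hat w)\le(1+2\Theta)(4A+A^2)\le A^3\le\gamma^{(t+1)}.$$

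So in the leaf column of row $i$, the allowed cell is at least as heavy as every cell of cost $1$. After the column update, this cell has mass at least $\delta/n^2$. After the update of $w$, if there is one, it has mass at least $\delta^2/n^2$. ∎

#### A.1.6 Proofs of Corollaries 3.5 and 3.6

For Corollary 3.5, use the doubler with $L=\lfloor n/20\rfloor$ and $\delta=\delta_0$. Then $k\le2L$. There are $L+1+2k$ rows, $2L+5k+2$ columns and $L+1$ third atoms, and each count is at most $n$. We have $A=2^{\Theta(n)}$ and $|Q|\le4L+2$, so (2) gives $\log(1/\delta)=O(n)$ and $\gamma_{\rm hi}\le2^{O(n)}$. All masses and costs are rationals with $O(n)$ bits. Theorems 3.2 and 3.4 give the claim for small enough $c$.

For Corollary 3.6, use the chain with $L=\lfloor n/2\rfloor$ and $h=\lfloor\ell/2\rfloor$. Then $A$ is of order $n\ell$, and $k=O(\log n+n/c_1)$. For large $c_1$, each marginal has at most $L+5k+2\le n$ atoms. Also $|Q|\le L(2^h+1)+1$, so

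$$\log(1/\delta_0)\le\frac{\ell\log2}{2}+O(\log(n\ell))\le\ell.$$

Thus $\delta\le\delta_0$, and both theorems apply. ∎

#### A.1.7 Proof of Lemma 3.7

Write $\mu=\lambda/\gamma$ and $G=\nabla^2f=\mathcal M\operatorname{diag}(P)\mathcal M^\top+\mu I$. We begin with a standard fact about electrical flows.

**Lemma A.2.** *For every positive matrix $P$, we have $\|G^{-1}\|_{\infty\to\infty}\le1/\mu$. Moreover, for every atom $a$ there is a matrix $\phi$ such that $\|\phi\|_1\le2n$, $|\phi_{ij}|\le P_{ij}/\mu$, and*

$$\big(G^{-1}\mathcal M(P\circ W)\big)_a=\langle\phi,W\rangle\quad\text{for all }W.$$

*Proof.* Let $\phi=P\circ\mathcal M^\top G^{-1}e_a$. The identity follows from the symmetry of $G$.

Changing the signs of the column coordinates turns $G$ into the Laplacian of a network. In it, row $i$ and column $j$ are joined with conductance $P_{ij}$, and every atom is grounded with conductance $\mu$. Up to signs, $G^{-1}e_a$ lists the voltages when a unit current enters at $a$, and $\phi$ lists the currents.

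The voltages are nonnegative and sum to $1/\mu$. This proves the bounds on $G^{-1}$ and on $|\phi_{ij}|$. Current flows from higher to lower voltage, so it decomposes into simple paths of total value $1$. Each path uses fewer than $2n$ cells, so $\|\phi\|_1\le2n$. ∎

**Part 1.** At $z=z^*(\gamma)$ we have $\mathcal MP-\pi+\mu z=0$. This implies $P_{ij}\le1$. Indeed, if $P_{ij}>1$, then $u_i>0$ or $v_j>0$, and the corresponding marginal of $P$ would be below its target.

Differentiate the optimality condition in $\gamma$ and substitute $\gamma C=\mathcal M^\top z-\log P$. This gives

$$\gamma G\dot z=\mathcal M(P\circ\gamma C)+\mu z=Gz-\mathcal M(P\circ\log P).$$

By Lemma A.2, each coordinate of $\gamma\dot z-z$ has the form $-\langle\phi,\log P\rangle$. Cells with $P_{ij}\ge e^{-\Lambda}$ contribute at most $2n\Lambda$ in modulus. Every other cell contributes at most

$$\frac{P_{ij}\log(1/P_{ij})}{\mu}\le\frac{\Lambda e^{-\Lambda}}{\mu}\le\frac{\Lambda}{n^2}.$$

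Hence $\|\frac{d}{d\gamma}(z/\gamma)\|_\infty\le3n\Lambda/\gamma^2$. Integrate from $\gamma$ to $q\gamma$ and multiply by $q\gamma$.

**Part 2.** Put $W=\mathcal M^\top(z-z^*)$ and evaluate $P$ and $G$ at $z$. Then $P(z^*)=P\circ e^{-W}$, so

$$G(z-z^*)-\nabla f(z)=\mathcal M\big(P\circ(e^{-W}-1+W)\big).$$

Each entry of $W$ has modulus at most $2\|z-z^*\|_\infty\le1$, and $0\le e^{-x}-1+x\le x^2$ on $[-1,1]$. By Lemma A.2, the exact Newton step leaves an error of at most $8n\|z-z^*\|_\infty^2$. The residual adds at most $\xi$.

**Part 3.** Let $P^0$ be a feasible plan. Applying $e^x\ge px+p-p\log p$ in each cell with $p=P^0_{ij}$ gives $g\ge-\gamma$. Also $f(0)\le n^2$. Hence, for $\gamma\ge1$,

$$\frac{\lambda}{2\gamma}\|z^*\|_2^2\le n^2+\gamma\le2n^2\gamma.$$

It follows that

$$\|\nabla g(z^*)\|_1=\mu\|z^*\|_1\le\sqrt{2n}\cdot2n\sqrt\lambda\le\delta/2.$$

A move of length $\delta/40$ changes every cell by a relative amount of at most $\delta/10$. Since $|P(z^*)|\le2$, this changes $\nabla g$ by at most $2\delta/5$ in $L_1$. ∎

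#### A.1.8 Proof of Theorem 3.8

Put $\epsilon=1/(200n)$ and $z_t^*=z^*(\gamma^{(t)})$. We show by induction that

$$\|z^{(t)}-z_t^*\|_\infty\le\epsilon/10.$$

Since $P\le1$ at a minimizer, the optimality condition gives $\|z^*(\gamma)\|_\infty\le n\gamma/\lambda$. This settles $t=0$ and $t=1$.

For a geometric schedule, $\theta_t=q\le2$, and

$$z_{t+1}^*-\big((1+q)z_t^*-qz_{t-1}^*\big)=(z_{t+1}^*-qz_t^*)-(z_t^*-qz_{t-1}^*).$$

Lemma 3.7(1) and the induction hypothesis therefore give

$$\|\hat z-z_{t+1}^*\|_\infty\le6n\Lambda(q-1)+\epsilon/2. \tag{5}$$

**Variant (a).** The right side of (5) is at most $1/2$, so the box contains $z^*_{t+1}$. On the box, $e^{-1}\hat G\preceq\nabla^2f\preceq e\hat G$. The quadratic model is thus an upper bound on $f(z')-f(z)$. Comparing its minimizer with $z+e^{-2}(z_{t+1}^*-z)$ shows that each step multiplies the gap $f-\min f$ by at most $1-e^{-2}$.

Since $P(\hat z)\le e$ entrywise, the initial gap is $O(n^2+n\mu)$. By $\mu$-strong convexity, a gap of $\mu\xi^2/2$ implies distance at most $\xi\le\epsilon/20$. The ratio of these two gaps is $e^{O(\Lambda)}$, so $O(\Lambda)$ steps suffice. As $\xi\le\delta/100$, Lemma 3.7(3) shows that the iterates at $\gamma\ge1$ are $\delta$-solutions.

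**Variant (b).** The right side of (5) equals $\epsilon$. By Lemma 3.7(2), one step leaves an error of at most

$$8n\epsilon^2+\xi\le\frac{\epsilon}{25}+\frac{\epsilon}{20}\le\frac{\epsilon}{10}.$$

At $\gamma_{\rm f}$, the same recursion converges quadratically until the error is at most $2\xi\le\delta/50$. This takes $O(\log\Lambda)$ steps and yields a $\delta$-solution.

**Counting.** We have $\log(\gamma_{\rm f}/\gamma^{(1)})=\Lambda+O(1)$, and a halving takes $O(1/(q-1))$ stages. This gives the stated counts.

For accuracy $\varepsilon\in(0,1)$, take $\delta=\varepsilon/8$ and $\gamma_{\rm f}=8(\log n)/\varepsilon$, so that $\Lambda=O(\log(n/\varepsilon))$. By Lemma A.1, the final plan costs at most $3\varepsilon/4$ more than the optimum. The rounding procedure of Altschuler et al. (2017, Lemma 7) turns a nonnegative matrix with total marginal error $\delta$ into a feasible plan within $L_1$ distance $2\delta$. This adds at most $\varepsilon/4$ to the cost. ∎
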